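\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}
\newcommand{\Lind}{L^{\mathrm{ind}}}
\newcommand{\Lsh}{L^{\mathrm{sh}}}
\newcommand{\Lst}{L^{\mathrm{st}}}
\newcommand{\ow}{\mathbin{\triangleright}}
\newcommand{\ins}[1]{\mathsf{#1}}

\title{Common Freeze Control Sequences for Boolean Networks Can Be
  Exponentially Long with One Uncontrollable Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  A Boolean network can be steered by a sequence of controls, each of
  which freezes some variables for one or more steps. Suppose that the
  network runs synchronously, that any subset of $n$ given variables
  can be frozen, and that the other $c$ variables cannot. A single
  starting state is known to need at most $2^c$ controls to reach
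  a reachable target, whatever $n$ is. In this work, we study sequences
  which must work for $k\ge2$ starting states at once, and show that no
  bound independent of $n$ exists as soon as $c\ge1$. For fixed $k$ and
  large $n$, the worst-case length of a shortest sequence is
  $\Theta((2^k-1)^n2^{kc})$ if all trajectories change control at the
  same moments, and also if they do so only at stable states. If each
  trajectory has its own switching times, the worst case is
  $2^{k(n+c)}$ up to a factor polylogarithmic in $n$. Deciding whether
  a common sequence exists is $\PSPACE$-complete already for $k=2$ and
  $c=1$. When the starting and target sets are given by formulae, still
  with $c=1$, the problem is $\EXPSPACE$-complete and the worst-case
  length is $2^{\Theta(2^n)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Boolean networks are a standard model of gene regulation. A treatment
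which knocks a gene out or in is modelled by freezing a variable to $0$
or to $1$. Sequential control applies several such treatments one after
another, in order to bring the network into a set of desirable
states~\cite{Mandon19,Pardo19,Pardo21,SuPang20}. Usually only some
variables can be frozen. We write $n$ for the number of these
controllable variables and $c$ for the number of the others.

Pardo, Ivanov, and Delaplace~\cite{Pardo19,Pardo21} named the problem
of finding such a sequence CoFaSe, and bounded the length of a shortest
solution in terms of $c$ alone. For one starting state, their argument
gives $2^c$ controls. It gives $2^{c+1}$ under the ConEvs semantics,
where the control may change only at stable states. The reason is that
the controller can overwrite the controllable variables, so it never
needs to return to the same values of the others.

Alhazov, Ferrari-Dominguez, Freund, Glade, and Ivanov~\cite{Alhazov23}
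state CoFaSe as the search for a control sequence which drives
\emph{each} state of a starting set to the target set, and they
classify the problem as $\PSPACE$-complete. Their Algorithm~2 explores
$2^{n+c}$ steps from every starting state, and chooses the controls
anew for each of them. It therefore decides whether every starting
state has a sequence of its own. Their definition also has a stronger
reading, in which one \emph{common} sequence serves all starting
states. This reading is the relevant one when a treatment is given to
a mixed population of cells.

Our aim is to find out how much of these bounds remains true for
a common sequence. We work with the synchronous mode, allow any set of
controllable variables to be frozen, and let every control last at
least one step. Under these assumptions we prove the following, where
$k\ge2$ is the fixed number of starting states, $c\ge1$ is arbitrary,
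and $n$ is large enough in terms of $k$.
\begin{enumerate}\setlength\itemsep{1mm}
\item If all trajectories switch controls at the same moments, or only
  at stable states, the worst-case length of a shortest common sequence
  is $\Theta\bigl((2^k-1)^n\,2^{kc}\bigr)$, with constants depending
  only on $k$ (Theorem~\ref{thm:shared}).
\item If each trajectory has its own switching times, as the
  definitions of~\cite{Alhazov23} allow, the trivial upper bound
  $2^{k(n+c)}$ is attained up to a factor $O((\log n)^{2k})$
  (Theorem~\ref{thm:independent}).
\item For $c=1$, deciding whether a common sequence exists is
  $\PSPACE$-complete with just two starting states
  (Theorem~\ref{thm:pspace}). If the number of starting states is
  unrestricted and the sets of states are given by formulae, it is
  $\EXPSPACE$-complete, and the worst-case length is $2^{\Theta(2^n)}$
  (Theorem~\ref{thm:expspace}).
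\end{enumerate}
For example, let all variables but one be controllable. One starting
state then needs at most two controls, or four under ConEvs. Two
starting states may need $\Theta(3^n)$ controls in the first setting
and almost $4^n$ in the second, both exponentially more than the number
of states of the network. In our examples for $c=1$, the uncontrollable
variable never changes and influences no other variable.

Outside Boolean networks, the closest results concern words acting on
several states of a finite automaton. Kozen~\cite{Kozen77} proved that
intersection nonemptiness is $\PSPACE$-complete.
Burkhard~\cite{Burkhard76} constructed $N$-state automata in which
synchronizing $k$ given states takes $\binom{N-2}{k-1}$ letters, and
Vorel~\cite{Vorel16} obtained $2^{\Omega(N)}$ for subsets of binary
automata. The succinct counterpart, planning without observations, is
$\EXPSPACE$-complete~\cite{Haslum99,Rintanen04}. These constructions
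choose which actions exist. Their direct translation to Boolean
networks stores the automaton in uncontrollable variables, and yields
bounds growing with $c$. To obtain growth in $n$, one has to withstand
all $3^n$ freeze controls, including those which overwrite the entire
memory.

We borrow sink states, counters, and cycles of coprime lengths from
this literature. We also use two older ideas about faults:
constant-weight codes detect one-sided errors~\cite{Freiman62}, and
a circuit can erase itself when a two-rail encoding is
damaged~\cite{Ishai06}. The main new ingredients are a counter stored
in the \emph{disagreements} between trajectories, which freezing can
only set back, and a test for frozen variables which uses
$O(\log\log n)$ extra variables.

The rest of the paper is organized as follows.
Section~\ref{sec:prelim} fixes the definitions and
Section~\ref{sec:upper} proves the upper bounds.
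Section~\ref{sec:sealed} introduces sealed networks, the tool behind
all our lower bounds. Sections~\ref{sec:counter} and~\ref{sec:test}
build the counter and the test. Section~\ref{sec:complexity} deals with
complexity, and Section~\ref{sec:conclusion} discusses the results and
the questions they leave open.

\section{Preliminaries}
\label{sec:prelim}

We recall freeze controls and make precise what it means for several
trajectories to follow one control sequence. Logarithms are in base~2.

\subsection{Boolean Networks and Freeze Controls}

For a finite set of variables $X$, let $S_X=\{0,1\}^X$ be its set of
states. A Boolean network is a map $F:S_X\to S_X$, and a synchronous
step replaces $s$ by $F(s)$. A state $s$ is \emph{stable} if $F(s)=s$.

Fix a set $C\subseteq X$ of \emph{controllable} variables, and put
$n=|C|$ and $c=|X\setminus C|$. A \emph{control} $\mu$ is a partial
function from $C$ to $\{0,1\}$, possibly empty. It \emph{freezes} the
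variables in its domain. We write $\mu\ow s$ for the state $s$ with
these variables overwritten by their values in $\mu$. The controlled
network is
\[
  F_\mu(s)=\mu\ow F(s).
\]
These are the freeze controls of~\cite[Section~2.4]{Alhazov23}, written
without explicit control inputs.

\subsection{Common Control Sequences}

An \emph{instance} is a tuple $(F,C,S_\alpha,S_\omega)$, where
$S_\alpha,S_\omega\subseteq S_X$ are the nonempty sets of starting and
target states. We put $k=|S_\alpha|$.

A trajectory under the control sequence $(\mu_1,\dots,\mu_\ell)$
consists of $\ell$ \emph{phases}, where phase $j$ is made of one or
more steps of $F_{\mu_j}$. The states resulting from these steps are
\emph{produced} in phase $j$. The sequence is a \emph{solution} of
length $\ell$ if for every $s\in S_\alpha$ one can choose such
a trajectory from $s$ to a state of $S_\omega$. We call the chosen
trajectories \emph{copies}, and distinguish three timings.
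\begin{itemize}\setlength\itemsep{1mm}
\item \emph{Independent timing:} there is no further condition.
\item \emph{Shared timing:} each phase has the same number of steps in
  all copies.
\item \emph{Stable timing (ConEvs):} in every copy, each phase $j$ ends
  in a stable state of $F_{\mu_j}$.
\end{itemize}
A phase ending in a stable state can be prolonged. Hence a solution
under stable timing is a solution under shared timing, which in turn is
a solution under independent timing.

We denote by $\Lind(n,c,k)$, $\Lsh(n,c,k)$, and $\Lst(n,c,k)$ the
largest length of a shortest solution, over all instances with these
parameters which are solvable under the respective timing. For $c=0$
all three are at most $1$, since we can freeze every variable to its
value in a target state.

\begin{example}
  Let $X=\{x,h\}$ and $C=\{x\}$, and let $F$ be the identity. Write
  states in the order $xh$, and take $S_\alpha=\{00,01\}$ and
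  $S_\omega=\{00,11\}$. The empty control works for $00$, and freezing
  $x$ to $1$ works for $01$, so Algorithm~2 of~\cite{Alhazov23}
  accepts. Under a common sequence, the two copies agree on $x$ at the
  end of every phase. Since the target requires $x=h$, there is no
  solution. \qed
\end{example}

\begin{remark}
  We require nonempty phases in accordance
  with~\cite[Remark~2]{Alhazov23}. Under independent timing this is
  essential. If a copy could skip controls, then separate sequences for
  the starting states could simply be concatenated. \qed
\end{remark}

\section{Upper Bounds}
\label{sec:upper}

We begin with a bound which does not use the form of the controls.

\begin{lemma}\label{lem:trivial}
  Under each timing, a shortest solution has length at most
  $2^{k(n+c)}$ and at most $2^{2^{n+c}}$.
\end{lemma}

\begin{proof}
  Suppose that the copies occupy the same set of states at the ends of
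  phases $i<j$. After phase $i$, each copy can continue as some copy
  did after phase $j$. This removes phases $i+1,\dots,j$ and respects
  the timing. In a shortest solution these sets are therefore distinct,
  and each is a nonempty subset of $S_X$ with at most $k$ elements.
  \qed
\end{proof}

Under shared and stable timing, the shortcut argument
of~\cite{Pardo19,Pardo21} extends to a better bound. Let
$\mathbf s=(s^1,\dots,s^k)$ be a tuple of states, on which networks act
componentwise. The \emph{column} of a variable $x$ is
$(s^1(x),\dots,s^k(x))$. The \emph{profile} of $\mathbf s$ is the list
of all its columns, where the two constant columns $0^k$ and $1^k$ are
identified for every controllable variable. There are
$(2^k-1)^n2^{kc}$ profiles.

\begin{lemma}\label{lem:profile}
  For all $n$, $c$, and $k\ge1$,
  \[
    \Lsh(n,c,k)\le(2^k-1)^n2^{kc}
    \quad\text{and}\quad
    \Lst(n,c,k)\le2\,(2^k-1)^n2^{kc}.
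  \]
  The first bound can be met with phases of one step each.
\end{lemma}

\begin{proof}
  For a tuple $\mathbf t$, let $\nu(\mathbf t)$ freeze each
  controllable variable whose column in $\mathbf t$ is constant, to
  that constant. We claim that
  \begin{equation}\label{eq:shortcut}
    F_\mu(\mathbf s)\text{ has the same profile as }\mathbf t
    \quad\Longrightarrow\quad
    F_{\nu(\mathbf t)}(\mathbf s)=\mathbf t.
  \end{equation}
  The variables frozen by $\nu(\mathbf t)$ get the right columns. Any
  other variable $x$ has the same column in $F_\mu(\mathbf s)$ and in
  $\mathbf t$. Moreover, $x$ is uncontrollable or this column is not
  constant, so $\mu$ does not freeze $x$. Its column in $F(\mathbf s)$
  is thus already the right one.

  Under shared timing, phases can be split into single steps. Take
  a shortest solution among those with one-step phases, and let
  $\mathbf s_0,\dots,\mathbf s_\ell$ be the tuples it visits. If
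  $\mathbf s_i$ and $\mathbf s_j$ had the same profile for $1\le i<j$,
  then by~\eqref{eq:shortcut} the single control $\nu(\mathbf s_j)$
  could replace $\mu_i,\dots,\mu_j$. Hence $\ell$ is at most the number
  of profiles.

  Under stable timing, take a shortest solution and let $\mathbf s_i$
  be the tuple at the end of phase $i$, so that
  $F_{\mu_i}(\mathbf s_i)=\mathbf s_i$. Suppose that $\mathbf s_i$ and
  $\mathbf s_j$ have the same profile, with $1\le i<j$, and put
  $\nu=\nu(\mathbf s_j)$. By~\eqref{eq:shortcut},
  $F_\nu(\mathbf s_i)=F_\nu(\mathbf s_j)=\mathbf s_j$. Thus $\nu$ can
  replace $\mu_{i+1},\dots,\mu_j$, which forces $j=i+1$. Each profile
  therefore occurs at most twice. \qed
\end{proof}

For $k=1$, independent and shared timing coincide, and we recover the
bounds $2^c$ and $2^{c+1}$.

\section{Sealed Networks}
\label{sec:sealed}

In this section we show how two copies can protect each other against
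the controller. Each keeps a block of zeros where the other keeps its
information.

\subsection{Formalism}

A \emph{program} consists of a set $D$ of data variables, each declared
controllable or uncontrollable, two integers $\beta_0,\beta_1\ge0$, and
two partial maps
\[
  G_\sigma:\{0,1\}^{\beta_\sigma}\times S_D\rightharpoonup
  \{0,1\}^{\beta_\sigma}\times S_D,\qquad\sigma\in\{0,1\}.
\]
We call $\sigma$ the \emph{side}, and the first argument of $G_\sigma$
the \emph{label}.

The \emph{sealed network} of the program has the variables $D$, an
uncontrollable variable $h$, two controllable variables $r_0,r_1$, and
two blocks $B_0,B_1$ of $2\beta_0$ and $2\beta_1$ controllable
variables. We denote by $\langle\sigma,\lambda,z\rangle$ the state with
\[
  h=\sigma,\quad r_\sigma=1,\quad r_{1-\sigma}=0,\quad
  B_\sigma=(\lambda,\bar\lambda),\quad B_{1-\sigma}=0\cdots0,\quad D=z,
\]
where $\bar\lambda$ is the bitwise complement of $\lambda$. Such states
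are \emph{well formed}.

The network $F$ never changes $h$, and updates the other variables
without reading $h$. If the current state agrees outside $h$ with some
$\langle\sigma,\lambda,z\rangle$, and
$G_\sigma(\lambda,z)=(\lambda',z')$ is defined, these variables take
their values from $\langle\sigma,\lambda',z'\rangle$. Otherwise they
all become $0$.

An instance on this network is \emph{sealed} if all its starting and
target states are well formed, and both sides occur among the starting
states. The next lemma says that the controller of a sealed instance
can affect only the data.

\begin{lemma}\label{lem:seal}
  Consider a solution of a sealed instance, under any timing. Every
  step of every copy in phase $j$ has the form
  \[
    \langle\sigma,\lambda,z\rangle\longrightarrow
    \langle\sigma,\lambda',\mu_j\ow z'\rangle,
  \]
  where $G_\sigma(\lambda,z)$ is defined and equals $(\lambda',z')$.
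\end{lemma}

\begin{proof}
  We go backwards through the phases. Assume that all copies end phase
  $j$ in well-formed states, which holds for the last phase. Since $h$
  never changes, both sides occur among these states. Each of $r_0,r_1$
  thus takes both values, and $\mu_j$ freezes neither.

  Take a step $s\to s'$ of phase $j$ in a copy with $h=\sigma$, and
  assume that $s'$ is well formed. Then $r_\sigma=1$ in $F(s)$. By the
  definition of $F$, we have $s=\langle\sigma,\lambda,z\rangle$ with
  $G_\sigma(\lambda,z)=(\lambda',z')$ defined. Going back step by step,
  we obtain this for every step of the phase. In particular, the phase
  begins in well-formed states, which completes the induction.

  It remains to identify the label of $s'$. The control $\mu_j$ freezes
  no variable of $B_\sigma$ to $1$, because a copy of the other side
  ends the phase with zeros in this block. So the block $B_\sigma$ of
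  $s'$ is coordinatewise at most $(\lambda',\bar\lambda')$. Both words
  contain exactly $\beta_\sigma$ ones, and hence they are equal. \qed
\end{proof}

\subsection{Instructions}
\label{sec:instructions}

We will often let the controller choose among a few operations. Fix
labels for both sides and a set $Y$ of \emph{memory} variables. An
\emph{instruction} is a partial map which takes a side, a label, and
a memory state, and returns a new memory state. Given a list of
instructions, number them by nonzero values of a register $w$ of
controllable variables.

The \emph{interpreter} of this list is the following program. Its data
are $w$ and $Y$, and its labels on both sides have one extra bit $b$.
If $w\ne0$ and $b=0$, a step \emph{executes} instruction number $w$ on
the memory. The step is undefined if this instruction does not exist or
is undefined. For other values of $w$ and $b$, the memory is unchanged.
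In either case, $b$ becomes $1$ if $w\ne0$ and $0$ otherwise, and then
$w$ becomes $0$. The rest of the label never changes.

\begin{lemma}\label{lem:interpreter}
  Consider a sealed instance for an interpreter, in which all starting
  and target states have $w=0$ and $b=0$.
  \begin{enumerate}
  \item In a solution of length $\ell$, under any timing, all copies
    execute the same sequence of at most $\ell$ instructions. Under
    shared timing, they execute each of them in the same step.
  \item If a sequence of instructions transforms every starting state
    into a target state, then the instance has a solution under stable
    timing.
  \end{enumerate}
\end{lemma}

\begin{proof}
  \emph{(1)} By Lemma~\ref{lem:seal}, all states produced in phase $j$
  have the same value $w_j$ of $w$, determined by $\mu_j$. Put $w_0=0$.
  By the same lemma, $b$ records whether $w$ was nonzero in the
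  preceding state. A state therefore has $w\ne0$ and $b=0$ exactly when
  it is the first state produced in a phase $j$ with $w_{j-1}=0$ and
  $w_j\ne0$. Such a state is not a target, so it is followed by a step,
  which executes instruction $w_j$. Both assertions follow.

  \smallskip\noindent
  \emph{(2)} For an instruction numbered $\rho$, first freeze $w$ to
  $\rho$, and then use the empty control. In the first phase, $(w,b)$
  passes through $(0,0)$, $(\rho,0)$, $(\rho,1)$, and the instruction
  is executed once. In the second, it goes on to $(0,1)$ and $(0,0)$.
  Both phases end in stable states. \qed
\end{proof}

\section{$k$ Copies Count in Base $2^k-1$}
\label{sec:counter}

We now construct an instance matching Lemma~\ref{lem:profile}. Labels
cost two variables per bit, so we cannot afford to store a counter in
them. We leave its digits exposed to the controller instead, and
arrange that overwriting them is of no use.

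Fix $k\ge2$, $c\ge1$, and $m\ge1$, and put
\[
  q=2^k-1,\qquad T=q-1\ge2,\qquad Q=2^{c-1}.
\]
We use an interpreter. Apart from $b$, copy $1$ has side $0$ and an
empty label. Each copy $i\in\{2,\dots,k\}$ has side $1$ and a label of
$k-2$ bits encoding $i$. An instruction may thus act differently on
each copy.

\paragraph{Memory.}
The controllable memory consists of a direction variable $g$ and a tape
$t_0,\dots,t_m$. Fix a bijection from the digits $\{0,\dots,T\}$ to
$\{0,1\}^k\setminus\{1^k\}$ which sends $0$ to $0^k$. We read the
column of each of these variables as a digit, and read $1^k$ as $0$
too. Under shared timing, \emph{a control can only replace digits by
$0$}.

The memory also has $c-1$ uncontrollable variables. In copy $i$ they
hold a number $N_i\in\{0,\dots,Q-1\}$, and together the copies hold
$N=\sum_i N_iQ^{i-1}$.

\paragraph{Instructions.}
An instruction \emph{requires} a digit at a variable if it is defined
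on copy $i$ only when the variable equals the $i$-th bit of the column
assigned to this digit. It \emph{writes} a digit by writing this bit in
each copy. In the same way, copy $i$ checks and updates $N_i$. We use
the following instructions.
\begin{itemize}\setlength\itemsep{1mm}
\item $\ins{tick}_i$, for $1\le i\le k$: require
  $N_1=\dots=N_{i-1}=Q-1$ and $N_i<Q-1$. Set $N_1,\dots,N_{i-1}$ to $0$
  and increase $N_i$ by one. This increases $N$ by one.
\item $\ins{carry}$: require $g=1$ and $t_0=T$. Rotate the tape to the
  left, that is, replace it by $t_1,\dots,t_m,t_0$.
\item $\ins{add}_a$, for $0\le a<T$: require $g=1$, $t_0=a$, and
  $N_i=Q-1$ for all $i$. Write $g=2$ and $t_0=a+1$, and set all $N_i$
  to $0$.
\item $\ins{back}$: require $g=2$ and $t_m=T$. Write $t_m=0$, and then
  rotate the tape to the right.
\item $\ins{stop}$: require $g=2$ and $t_m=1$. Write $g=1$.
\end{itemize}
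There are $2^k+k+1\le2^{k+1}-1$ instructions, so we give $w$ exactly
$k+1$ bits. The blocks $B_0,B_1$ have $2k$ variables in total. Together
with $r_0$, $r_1$, $g$, and the tape, the network has $n=m+3k+5$
controllable variables. Including $h$, it has $c$ uncontrollable ones.

The $k$ starting states jointly encode $g=1$, $N=0$, and the tape
$0^m1$. The $k$ target states encode $g=1$, $N=0$, and the tape $T^m1$.
In both cases we use the columns given by the bijection, and $w=b=0$.
By Lemma~\ref{lem:seal}, copy $i$ keeps its index and must end in the
$i$-th target state.

\begin{example}
  Let $k=2$, $c=1$, and $m=2$, and let the digits $0,1,2$ have the
  columns $(0,0)$, $(1,0)$, $(0,1)$. The tape holds a ternary number,
  least significant digit first, followed by the end marker $1$.
  Writing $g$ before the tape, the passage from two to three is
  \[
    (1;201)\xrightarrow{\ins{carry}}(1;012)
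    \xrightarrow{\ins{add}_0}(2;112)
    \xrightarrow{\ins{back}}(2;011)
    \xrightarrow{\ins{stop}}(1;011).
  \]
  At the beginning, the tape holds the bits $001$ in the first copy and
  $100$ in the second. Neither copy alone determines the number. \qed
\end{example}

\begin{lemma}\label{lem:counter}
  The instance constructed above has a solution under stable timing.
  Every solution under shared timing has length at least $(q^m-1)Q^k$.
\end{lemma}

\begin{proof}
  We first exhibit a solution, and then show that freezing gives no
  shortcut.

  \paragraph{Existence.}
  Suppose that $g=1$, $N=0$, and the tape is
  $d_0\cdots d_{m-1}1\ne T^m1$. Let $p$ be least with $d_p\ne T$.
  Execute $Q^k-1$ suitable ticks, $p$ times $\ins{carry}$, once
  $\ins{add}_{d_p}$, $p$ times $\ins{back}$, and once $\ins{stop}$.
  This increases the number on the tape by one and restores $g=1$ and
  $N=0$. The column $1^k$ never appears on the tape, so the
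  requirements for the digit $0$ are met. After $q^m-1$ repetitions we
  reach the target, and Lemma~\ref{lem:interpreter} applies.

  \paragraph{Length.}
  Take any solution under shared timing. By Lemmas~\ref{lem:seal}
  and~\ref{lem:interpreter}, the joint memory undergoes two kinds of
  events: executions of instructions whose requirements hold, and
  replacements of digits by $0$. If $g$ ever became $0$, it would
  remain $0$ and the target would be missed. So $g\in\{1,2\}$
  throughout.

  Let $p$ be the number of executions of $\ins{carry}$ so far, minus
  the number of executions of $\ins{back}$. We undo the rotations by
  naming the digits on the tape
  \[
    d_p,\dots,d_m,d_0,\dots,d_{p-1}.
  \]
  Consider the conditions
  \begin{equation}\label{eq:invariant}
    0\le p\le m,\qquad d_m\in\{0,1\},\qquad
    d_i\in\{0,T\}\text{ for all }i<p,
  \end{equation}
  and the quantity
  \[
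    V=\sum_{i=p}^{m-1}d_iq^i+
    \begin{cases}
      q^p-1&\text{if }g=1,\\
      0&\text{if }g=2.
    \end{cases}
  \]
  Initially~\eqref{eq:invariant} holds and $V=0$. Suppose
  that~\eqref{eq:invariant} holds and $V<q^m-1$ before some event. In
  particular, $g=1$ implies $p<m$. We examine the possible events.
  \begin{itemize}\setlength\itemsep{1mm}
  \item A tick changes neither $g$ nor the tape.
  \item $\ins{carry}$ needs $d_p=T$ and increases $p$. It leaves $V$
    unchanged, since $Tq^p+q^p-1=q^{p+1}-1$.
  \item $\ins{add}_a$ increases $d_p$ by one and removes the term
    $q^p-1$. It increases $V$ by one.
  \item $\ins{back}$ needs the last digit of the tape to be $T$. As
    $d_m\ne T$, we have $p\ge1$. It sets $d_{p-1}$ to $0$ and decreases
    $p$, leaving $V$ unchanged.
  \item $\ins{stop}$ needs the last digit to be $1$. No $d_i$ with
    $i<p$ equals $1$, so $p=0$ and $V$ is unchanged.
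  \item Replacing tape digits by $0$ does not increase $V$.
  \end{itemize}
  In each case~\eqref{eq:invariant} still holds after the event.

  If $V$ stayed below $q^m-1$, then~\eqref{eq:invariant} would hold at
  the target. But there the tape is $T^m1$, so $d_m\ne T$ forces $p=0$
  and $V=q^m-1$. Hence $V$ does reach $q^m-1$, and at least $q^m-1$
  additions are executed.

  Controls cannot change $N$. Each addition needs $N=Q^k-1$ and resets
  $N$ to $0$, so it is preceded by $Q^k-1$ ticks of its own. At least
  $(q^m-1)Q^k$ instructions are thus executed, and
  Lemma~\ref{lem:interpreter} gives the bound. \qed
\end{proof}

The instance is solvable under both shared and stable timing, and the
lower bound applies to both. Lemmas~\ref{lem:profile}
and~\ref{lem:counter} therefore give our first main result.

\begin{theorem}\label{thm:shared}
  Let $k\ge2$, $c\ge1$, and $n\ge3k+6$. For $L\in\{\Lsh,\Lst\}$,
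  \[
    \bigl((2^k-1)^{n-3k-5}-1\bigr)\,2^{k(c-1)}
    \;\le\;L(n,c,k)\;\le\;2\,(2^k-1)^n\,2^{kc}.
  \]
  In particular, $L(n,c,k)=\Theta((2^k-1)^n2^{kc})$, with constants
  depending only on~$k$.
\end{theorem}

\section{Independent Timing Detects Frozen Variables}
\label{sec:test}

Under independent timing, one copy may take many steps while another
takes only one. We use this to let copy $1$, the \emph{tester}, verify
during every phase that no tape variable is frozen. The other copies,
the \emph{metronomes}, ensure that the control cannot change unnoticed
during a test.

Fix $k\ge2$ and $c\ge1$, and put
\[
  K=\lceil\log n\rceil+1,\qquad
  \beta_0=2+\lceil\log(2K+1)\rceil,\qquad \beta_1=k-1,
\]
\[
  m=n-3-2\beta_0-2\beta_1,\qquad M=m+c-2.
\]
Assume that $n$ is large enough for $m>K$ and $m\ge k+2$ to hold. We
define a program directly, without an interpreter.

\paragraph{Data.}
The data consist of a controllable clock $a$, a controllable tape
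$x=(x_1,\dots,x_m)$, and a word $y$ of $c-1$ uncontrollable variables.
The sealed network then has $n$ controllable and $c$ uncontrollable
variables. Every step of the program sets $a$ to $0$ before the control
acts, and we omit this from the descriptions below.

Let $A$ be the set of tapes without $K+1$ cyclically consecutive equal
bits. A union bound over the $m$ positions gives
$|A|\ge2^m(1-m2^{-K})\ge2^{m-1}$. So at least $2^M$ pairs $(x,y)$ have
$x\in A$. Choose distinct such pairs $e_0,\dots,e_{2^M-1}$. By
Bertrand's postulate, choose primes
\[
  2^{M-i}<P_i<2^{M-i+1},\qquad 1\le i\le k.
\]
They are distinct and odd.

\paragraph{Metronomes.}
Copy $i\in\{2,\dots,k\}$ has side $1$ and label $(i,b)$, where $b$ is
a bit. Its step is defined when $a=b$ and $(x,y)=e_t$ for some $t<P_i$.
It flips $b$ and replaces $(x,y)$ by $e_{(t+1)\bmod P_i}$.

\paragraph{Tester.}
Define permutations $\pi_1,\dots,\pi_{2K}$ of the pairs $(x,y)$. For
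$p\le K$, the permutation $\pi_p$ flips $x_p$. For $p>K$, it moves
every bit of the tape to the cyclically next position. Put
$\pi=\pi_{2K}\circ\dots\circ\pi_1$.

The tester has side $0$ and label $(b,v,p)$, where $b$ and $v$ are bits
and $0\le p\le2K$. To \emph{advance} means to increase $p$ by one, then
to store $x_p$ in $v$ if the new $p$ is at most $K$, and finally to
apply $\pi_p$. The step is defined in the following cases only.
\begin{enumerate}\setlength\itemsep{1mm}
\item If $p=0$ and $a=b$, keep the label and $(x,y)$ unchanged.
\item If $p=0$ and $a\ne b$, set $b$ to $a$ and advance.
\item If $1\le p\le K$, $a=b$, and $x_p\ne v$, advance.
\item If $K<p<2K$ and $a=b$, advance.
\item If $p=2K$, $a=b$, and $(x,y)=e_t$ with $t<P_1$, set $p$ and $v$
  to $0$ and replace $(x,y)$ by $\pi^{-1}(e_{(t+1)\bmod P_1})$.
\end{enumerate}

All starting and target states have $a=b=0$, and those of the tester
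have $p=v=0$. Metronome $i$ starts with $(x,y)=e_0$ and has the target
$e_{P_i-1}$. The tester starts with $\pi^{-1}(e_0)$ and has the target
$\pi^{-1}(e_{P_1-1})$.

\begin{lemma}\label{lem:test}
  Under independent timing, the instance constructed above is solvable,
  and its shortest solution has length $P_1P_2\cdots P_k-1$.
\end{lemma}

\begin{proof}
  Take a solution of length $\ell$. We use Lemma~\ref{lem:seal}
  throughout.

  \paragraph{The clock alternates.}
  All states produced in phase $j$ have the same clock value $a_j$,
  determined by $\mu_j$. Put $a_0=0$. Every state of a metronome has
  $a=b$, since it is a target or is followed by a defined step. As $b$
  flips at every step, so does $a$. A metronome therefore makes exactly
  one step per phase, and $a_j=j\bmod2$.

  \paragraph{Each phase contains a test.}
  We show by induction that the first state $u_0$ which the tester
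  produces in phase $j$ has $p=0$ and $b=a_{j-1}$. For $j=1$ this
  follows from case~1.

  Assume it for $j$. Then $u_0$ has $a\ne b$, so it is not a target,
  and case~2 applies. States with $p\ge1$ are not targets either. The
  trajectory thus continues with states $u_1,\dots,u_{2K+1}$, all with
  $b=a_j$, in which $p$ takes the values $1,\dots,2K,0$. The steps from
  $u_1,\dots,u_{2K}$ are defined, so these states have $a=a_j$. Phases
  are nonempty and consecutive phases have different clock values.
  Hence $u_0,\dots,u_{2K}$ are all produced in phase $j$.

  From $u_{2K+1}$ on, case~1 applies as long as the clock value is
  $a_j$. So if $j<\ell$, the first state produced in phase $j+1$ has
  $p=0$ and $b=a_j$, as required.

  \paragraph{The tape is never frozen.}
  For $1\le p\le K$, case~3 verifies that $x_p$ differs in $u_{p-1}$
  and $u_p$. Both states are produced in phase $j$, so $\mu_j$ freezes
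  none of $x_1,\dots,x_K$.

  Suppose that $\mu_j$ freezes some $x_i$ to a value $\varepsilon$, and
  take the largest such $i$. Then the $K$ positions cyclically
  following $i$ are not frozen. We have $x_i=\varepsilon$ in each of
  $u_K,\dots,u_{2K}$, and the steps between these states rotate the
  tape. By induction on $t\le K$, the cyclic positions $i,\dots,i+t$ of
  $u_{K+t}$ all hold $\varepsilon$. The tape of $u_{2K}$ is then
  outside $A$, and the step from $u_{2K}$ is undefined,
  a contradiction.

  \paragraph{Length.}
  Since the controls never alter $(x,y)$, copy $i$ increases its index
  $t$ modulo $P_i$ exactly $\ell$ times. Reaching the targets requires
  $\ell\equiv-1\pmod{P_i}$ for every $i$, and so
  $\ell\ge P_1\cdots P_k-1$.

  Conversely, let $\ell=P_1\cdots P_k-1$, which is even, and let
  $\mu_j$ freeze only the clock, to $j\bmod2$. Let the metronomes take
  one step per phase and the tester $2K+2$ steps. All copies then end
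  in their targets. \qed
\end{proof}

We have $P_1\cdots P_k>2^{kM-k(k+1)/2}$ and
$M=n+c-2\log\log n-O(k)$. Lemmas~\ref{lem:trivial} and~\ref{lem:test}
thus give our second main result.

\begin{theorem}\label{thm:independent}
  For every $k\ge2$ there are $\gamma_k>0$ and $n_k$ such that, for all
  $n\ge n_k$ and $c\ge1$,
  \[
    \gamma_k\,\frac{2^{k(n+c)}}{(\log n)^{2k}}
    \;\le\;\Lind(n,c,k)\;\le\;2^{k(n+c)}.
  \]
\end{theorem}

\begin{remark}
  Independent timing admits more solutions than shared timing, yet its
  worst case is exponentially longer. This is possible because more
  instances are solvable. The instance of this section has no solution
  under shared timing. \qed
\end{remark}

\section{Complexity with One Uncontrollable Variable}
\label{sec:complexity}

In this section, the update functions are given by propositional
formulae, and we ask whether a solution exists.

\subsection{Two Starting States}

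Take $c=1$ and independent or shared timing. For one starting state the
problem is in $\NP$, because by Lemma~\ref{lem:profile} it is enough to
guess two steps. The same holds if the starting states are listed and
each may have its own sequence. A common sequence for two states
already restores the full complexity.

\begin{theorem}\label{thm:pspace}
  Let $S_\alpha$ and $S_\omega$ be given as lists. Under each timing,
  deciding whether a solution exists is $\PSPACE$-complete, even for
  $k=2$ and $c=1$.
\end{theorem}

\begin{proof}
  Membership is the usual product argument. A nondeterministic
  algorithm stores the current states of all $k$ copies, guesses the
  next control, and simulates a phase allowed by the timing. It accepts
  when all stored states are targets at the start or at the end of
  a phase. It needs $k|X|$ bits and polynomial auxiliary space.
  Savitch's theorem~\cite{Savitch70} makes it deterministic at the cost
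  of squaring the space.

  For hardness, take a network $\Phi$ and two states $s,t$. Deciding
  whether $\Phi$ reaches $t$ from $s$ synchronously is $\PSPACE$-hard,
  since such networks simulate linear bounded automata
  (see~\cite{Alhazov23,Pardo21}). We may assume that $\Phi(t)=t$.
  Consider the program without data in which $\beta_0=0$, $G_0$ is the
  identity, and $G_1=\Phi$. Omitting empty components, put
  \[
    S_\alpha=\{\langle0\rangle,\langle1,s\rangle\},\qquad
    S_\omega=\{\langle0\rangle,\langle1,t\rangle\}.
  \]
  Formulae for the sealed network can be written in polynomial time. If
  $\Phi$ reaches $t$ from $s$, a single empty control is a solution
  under stable timing. Conversely, by Lemma~\ref{lem:seal}, a solution
  under any timing yields a trajectory of $\Phi$ from $s$ to $t$. \qed
\end{proof}

\subsection{Many Starting States}

With exponentially many copies, each can watch one cell of a Turing
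machine. This idea comes from planning without
observations~\cite{Rintanen04}. We add two guard copies which keep the
controller away from the simulation.

\begin{theorem}\label{thm:expspace}
  Let $c=1$, and let $S_\alpha$ and $S_\omega$ be given by formulae.
  Under each timing, deciding whether a solution exists is
  $\EXPSPACE$-complete, and the worst-case length of a shortest
  solution is $2^{\Theta(2^n)}$.
\end{theorem}

\begin{proof}
  The algorithm of Theorem~\ref{thm:pspace} runs in exponential space,
  as $k\le2^{|X|}$. Lemma~\ref{lem:trivial} bounds the length. Both
  lower bounds come from one simulation.

  \paragraph{Construction.}
  Fix a deterministic Turing machine with transition function $\delta$,
  and run it on a circular tape of $2^m$ cells. We use an interpreter
  whose memory is entirely controllable. The first guard has side $0$
  and memory $0\cdots0$. The second has side $1$, label $0$, and memory
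  $1\cdots1$. All instructions leave the memory of the guards
  unchanged.

  There is also one copy for each tape cell, with side $1$ and label
  $1$. Its memory holds a triple $(x,v,s)$: the position
  $x\in\mathbb Z_{2^m}$ of the cell relative to the head, its symbol
  $v$, and the state $s$ of the machine. There is one instruction for
  each tape symbol $u$. On a cell, it is undefined if $s$ is halting.
  Otherwise, let $\delta(s,u)=(s',u',\Delta)$, with
  $\Delta\in\{-1,0,1\}$. The instruction maps
  \[
    (x,v,s)\longmapsto
    \begin{cases}
      (x-\Delta,v,s')&\text{if }x\ne0,\\
      (x-\Delta,u',s')&\text{if }x=0\text{ and }v=u,
    \end{cases}
  \]
  and is undefined in the remaining case.

  The starting states are the two guards and the cells of the initial
  configuration. The targets are the same two guards and all cell
  states in which $s$ is accepting. All of them have $w=b=0$.

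  \paragraph{Correctness.}
  A solution never freezes a memory variable. Indeed, after the last
  phase which froze it, the two guards would agree on this variable
  until the end, whereas their targets differ on it. By
  Lemma~\ref{lem:interpreter}, all copies execute the same
  instructions. Exactly one cell has $x=0$ before each instruction, and
  it forces the instruction to name the scanned symbol. Thus a solution
  under any timing simulates an accepting computation, and has at least
  as many controls as this computation has steps. Conversely, an
  accepting computation gives a solution under stable timing, again by
  Lemma~\ref{lem:interpreter}.

  \paragraph{Size.}
  We have $n=m+O(1)$, and all formulae can be written in time
  polynomial in $m$ and the length of the input word. For hardness,
  take a machine deciding an $\EXPSPACE$-complete language in
  exponential space, and a polynomial $m$ large enough that the
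  computation does not wrap around the tape. For the length, take
  a machine which starts with one marked cell, counts in binary on the
  other $2^m-1$ cells, and accepts on overflow. It makes at least
  $2^{2^m-1}=2^{\Omega(2^n)}$ steps. \qed
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}

We first compare our results with the earlier bounds, and then describe
what we have not settled.

\subsection{Limits of the Earlier Bounds}

The $\PSPACE$ classification of~\cite{Alhazov23} extends to common
sequences when the starting states are listed. It does not extend to
starting sets given by formulae, even with one uncontrollable variable.
The cut-off of $2^{|X|}$ steps used there fails already for two
starting states, and no bound in terms of $c$ alone is possible. Thus
making all variables but one controllable, which keeps the sequences
for a single starting state very short, gives no such guarantee for
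a pair of states.

The solutions we exhibit freeze at most $k+1$ variables in
Section~\ref{sec:counter} and only one in Section~\ref{sec:test}. The
lower bounds therefore persist if the number of simultaneously frozen
variables is limited to any value of at least $k+1$.

\subsection{Open Questions}

Theorem~\ref{thm:independent} leaves a gap of $(\log n)^{2k}$, which
comes from the tester counting its own steps. We do not know whether
$\Lind(n,1,2)=\Theta(4^n)$.

Our networks are synchronous, and some of their update functions read
many variables. Lemma~\ref{lem:seal} uses both features, since it needs
a damaged state to be recognized in one step. The corresponding worst
cases remain open for asynchronous networks and for networks in which
each update function reads a bounded number of variables.

\end{document}
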